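\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\norm}[1]{\left\|#1\right\|_{\infty}}
\newcommand{\Adv}{\bar{\mathbf A}^{\pi}_{\pi'}}
\newcommand{\bPi}{{\bm\Pi}}
\newcommand{\brho}{{\bm\rho}}
\newcommand{\bP}{{\mathbf P}}
\newcommand{\bq}{{\mathbf q}}
\newcommand{\bu}{{\mathbf u}}
\newcommand{\bv}{{\mathbf v}}
\newcommand{\bw}{{\mathbf w}}
\newcommand{\be}{{\mathbf e}}

\title{On- and Off-Policy Monotonic Policy Improvement\\ from One Bellman Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Iwaki and Asada bounded the gain of a policy update from below by an advantage averaged over a mixture of on- and off-policy states, minus a penalty. Their proof, like its later refinements, combines the performance difference lemma with a perturbation bound for discounted state distributions. We prove the same theorem, with the same constant, without either ingredient. The proof writes the Bellman equation for the difference of two value functions and telescopes it along the behavior policy. It also yields the later refinement with expected total variation distances. A two-state example shows that the constant is optimal.
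\end{abstract}

\section{Introduction}

A reinforcement learning agent has to judge a new policy before running it, often from data that older policies collected. A \emph{policy improvement bound} makes this possible. It compares the true gain of an update with a surrogate that averages over the states visited in the data.

Such bounds were first obtained for data from the current policy \citep{Kakade2002,Pirotta2013,Schulman2015}. \citet{Iwaki2017} allowed a mixture of the current policy and an arbitrary behavior policy, and further off-policy bounds followed \citep{Queeney2021,Meng2022,Gan2024}. The usual proof has two stages. It first expresses the gain through the state distribution of the new policy. It then removes that distribution again, by estimating its distance from the distribution of the data.

This paper proves the main theorem of \citet{Iwaki2017} without introducing the state distribution of the new policy, so that neither stage is needed. The whole argument is Lemma~\ref{lm:difference} and the proof of Theorem~\ref{tm:main}. It uses the Bellman equations and one telescoping sum, inverts no matrix, and quotes no other result.

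\section{Preliminaries}

The setting and notation are those of \citet{Iwaki2017}. Fix a Markov decision process (MDP) with finite state and action sets $\mathcal S$ and $\mathcal A$, reward vector ${\mathbf r}\in\mathbb R^{\mathcal S\times\mathcal A}$, initial distribution $\brho_0$ and discount factor $\gamma\in(0,1)$. The entry $\bP((s,a),s')$ of the stochastic matrix $\bP$ is the probability that action $a$ leads from $s$ to $s'$.

A stationary policy $\pi$, deterministic or not, is encoded by the stochastic matrix $\bPi^{\pi}$ with $\bPi^{\pi}(s,(s,a))=\pi(a|s)$ and zeros elsewhere. We put $\bP^{\pi}=\bPi^{\pi}\bP$. The expected discounted returns $\bv^{\pi}$ from each state and $\bq^{\pi}$ from each state-action pair satisfy the Bellman equations
\begin{equation}
  \bv^{\pi}=\bPi^{\pi}\bq^{\pi},
  \qquad
  \bq^{\pi}={\mathbf r}+\gamma\bP\bv^{\pi}.
  \label{eq:bellman}
\end{equation}
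The performance of $\pi$, its unnormalized discounted state distribution, and the advantage of another policy $\pi'$ over it are defined by
\begin{equation*}
  \eta(\pi)=\brho_0^{\top}\bv^{\pi},
  \qquad
  {\brho^{\pi}}^{\top}=\sum_{t=0}^{\infty}\brho_0^{\top}(\gamma\bP^{\pi})^{t},
  \qquad
  \Adv=(\bPi^{\pi'}-\bPi^{\pi})\bq^{\pi}.
\end{equation*}
For a matrix or a column vector, $\norm{\cdot}$ is the largest absolute row sum. Hence $\norm{M{\mathbf x}}\le\norm{M}\norm{\mathbf x}$, and stochastic matrices have norm one. The distance from a policy $\mu$ to the new policy $\pi'$ is abbreviated to
\begin{equation*}
  D_{\mu}=\norm{\bPi^{\pi'}-\bPi^{\mu}}
  =\max_{s}\sum_{a}\left|\pi'(a|s)-\mu(a|s)\right|.
\end{equation*}

\section{Monotonic Policy Improvement Guarantee by Telescoping}

We start from the classical observation that the difference of two value functions obeys a Bellman equation of its own, with the advantage as its reward.

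\begin{lemma}\label{lm:difference}
For stationary policies $\pi$ and $\pi'$, the vector $\bu=\bv^{\pi'}-\bv^{\pi}$ satisfies
\begin{equation}
  \bu=\Adv+\gamma\bP^{\pi'}\bu
  \qquad\text{and}\qquad
  \norm{\bu}\le\frac{D_{\pi}\norm{\bq^{\pi}}}{1-\gamma}.
  \label{eq:difference}
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:bellman},
$\bu=(\bPi^{\pi'}-\bPi^{\pi})\bq^{\pi}+\bPi^{\pi'}(\bq^{\pi'}-\bq^{\pi})=\Adv+\gamma\bP^{\pi'}\bu$.
Taking norms gives $\norm{\bu}\le D_{\pi}\norm{\bq^{\pi}}+\gamma\norm{\bu}$.
\end{proof}

Summing this equation along the behavior policy gives the theorem.

\begin{theorem}[\citealp{Iwaki2017}]\label{tm:main}
For all stationary policies $\pi,\pi',\beta$ and every $\alpha\in[0,1]$,
\begin{equation*}
  \eta(\pi')-\eta(\pi)\ge
  \alpha{\brho^{\pi}}^{\top}\Adv+(1-\alpha){\brho^{\beta}}^{\top}\Adv
  -\frac{\gamma}{(1-\gamma)^{2}}
  \left(\alpha D_{\pi}^{2}+(1-\alpha)D_{\pi}D_{\beta}\right)\norm{\bq^{\pi}}.
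\end{equation*}
\end{theorem}
\begin{proof}
Subtract $\gamma\bP^{\beta}\bu$ from both sides of the equation in \eqref{eq:difference}:
\begin{equation}
  \bu-\gamma\bP^{\beta}\bu=\Adv+\gamma(\bPi^{\pi'}-\bPi^{\beta})\bP\bu.
  \label{eq:one_step}
\end{equation}
Every entry of the last term is at least $-\gamma D_{\beta}\norm{\bu}$. Multiply \eqref{eq:one_step} by the nonnegative row vector $\brho_0^{\top}(\gamma\bP^{\beta})^{t}$, whose entries add up to $\gamma^{t}$, and sum over $t\ge0$. Since $\gamma^t\to0$, the left side telescopes to $\brho_0^{\top}\bu=\eta(\pi')-\eta(\pi)$. Therefore
\begin{equation}
  \eta(\pi')-\eta(\pi)
  \ge{\brho^{\beta}}^{\top}\Adv-\frac{\gamma D_{\beta}\norm{\bu}}{1-\gamma}
  \ge{\brho^{\beta}}^{\top}\Adv-\frac{\gamma D_{\pi}D_{\beta}\norm{\bq^{\pi}}}{(1-\gamma)^{2}},
  \label{eq:single}
\end{equation}
where the second step is the bound in \eqref{eq:difference}. Add $1-\alpha$ times \eqref{eq:single} to $\alpha$ times its special case $\beta=\pi$.
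\end{proof}

This completes the proof of the main result. Sharper forms of the bound come from the same equation \eqref{eq:one_step}, if its last term is estimated state by state.

\begin{corollary}\label{co:expected}
Put $\epsilon=\max_{s}\Adv(s)-\min_{s}\Adv(s)$ and $d_{\beta}(s)=\sum_{a}|\pi'(a|s)-\beta(a|s)|$. Then
\begin{equation*}
  \left|\eta(\pi')-\eta(\pi)-{\brho^{\beta}}^{\top}\Adv\right|
  \le\frac{\gamma\epsilon}{2(1-\gamma)}\sum_{s}\brho^{\beta}(s)\,d_{\beta}(s).
\end{equation*}
\end{corollary}
\begin{proof}
Let $\be$ be the all-ones vector, let $c$ be the average of the largest and smallest entries of $\Adv$, and put $\bw=\bu-c\,\be/(1-\gamma)$. By \eqref{eq:difference}, $\bw=(\Adv-c\,\be)+\gamma\bP^{\pi'}\bw$, so $(1-\gamma)\norm{\bw}\le\epsilon/2$. Since $(\bPi^{\pi'}-\bPi^{\beta})\bP\be=0$, we may replace $\bu$ by $\bw$ in the last term of \eqref{eq:one_step}. The entry of that term at $s$ is thus at most $\gamma d_{\beta}(s)\norm{\bw}$ in absolute value. Now sum \eqref{eq:one_step} as before.
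\end{proof}

\begin{remark}
We have $\epsilon/2\le\|\Adv\|_{\infty}$, so averaging Corollary~\ref{co:expected} over several behavior policies recovers Theorem~1 of \citet{Queeney2021}. The Kullback--Leibler version in \citet{Iwaki2017} follows from Theorem~\ref{tm:main} as it does there. One substitutes Pinsker's inequality
$D_{\mu}^{2}\le2\max_{s}D_{\rm KL}(\mu(\cdot|s)\,\|\,\pi'(\cdot|s))$
for $\mu=\pi$ and $\mu=\beta$.
\end{remark}

\section{Example}

The following MDP shows that a longer argument could not give a better constant. For each fixed $\gamma$ and $\alpha$, Theorem~\ref{tm:main} becomes false if $\gamma/(1-\gamma)^{2}$ is replaced by a smaller number.

Take $\mathcal S=\mathcal A=\{-1,+1\}$ and start in state $-1$. Action $a$ earns reward $a$ and leads to state $a$. For $z\in[0,1]$, let $\mu_z$ be the policy that chooses $a=-s$ with probability $z/2$ and $a=s$ otherwise, and put $h_z=1/(1-\gamma+\gamma z)$. Under $\mu_z$ we have $\mathbb E[s_t\,|\,s_0]=(1-z)^{t}s_0$, and the reward at time $t$ is $s_{t+1}$. Hence
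\begin{equation*}
  \bq^{\mu_z}(s,a)=h_z a,
  \qquad
  \eta(\mu_z)=-(1-z)h_z,
  \qquad
  \sum_{s}\brho^{\mu_z}(s)\,s=-h_z.
\end{equation*}
Choose $\pi'=\mu_0$, $\pi=\mu_x$ and $\beta=\mu_y$ with $x,y\in(0,1]$. Then
\begin{equation*}
  D_{\pi}=x,\quad D_{\beta}=y,\quad \norm{\bq^{\pi}}=h_x,\quad
  \Adv(s)=xh_x s,\quad \eta(\pi')-\eta(\pi)=-xh_xh_0.
\end{equation*}
Since $h_0-h_z=\gamma z h_0h_z$, the surrogate $(\alpha\brho^{\pi}+(1-\alpha)\brho^{\beta})^{\top}\Adv$ exceeds the true gain by exactly
\begin{equation*}
  \gamma h_0\left(\alpha x^{2}h_x+(1-\alpha)xy\,h_y\right)h_x.
\end{equation*}
The penalty in Theorem~\ref{tm:main} is $\gamma h_0^{2}\left(\alpha x^{2}+(1-\alpha)xy\right)h_x$. The ratio of the excess to the penalty is at least $\min(h_x,h_y)/h_0$, which tends to $1$ as $x,y\to0$.

\section{Related Works}

Following \citet{Pirotta2013}, \citet{Iwaki2017} derive Theorem~\ref{tm:main} from three lemmas and a corollary. These are the performance difference lemma of \citet{Kakade2002}, an inequality of \citet{Haviv1984}, a Neumann series bound on $\|\brho^{\pi'}-\alpha\brho^{\pi}-(1-\alpha)\brho^{\beta}\|_1$, and a model-free form of that bound.

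The shortest earlier route to the theorem that we know is that of \citet{Queeney2021}; see also \citet[Lemma~2.1]{Gan2024}. They treat one behavior policy at a time and average at the end, as we do. For each behavior policy, this route needs the performance difference lemma, H\"older's inequality, and the bound on $\|\brho^{\pi'}-\brho^{\beta}\|_1$ of \citet{Achiam2016} and \citet{Achiam2017}. The last of these rests in turn on a resolvent identity, a Neumann series estimate and an $L_1$ estimate for the change in the transition matrix. All these proofs, including ours, control the same remainder,
\begin{equation*}
  \gamma\,{\brho^{\beta}}^{\top}(\bP^{\pi'}-\bP^{\beta})({\mathbf I}-\gamma\bP^{\pi'})^{-1}\Adv.
\end{equation*}
The earlier ones reach it as $(\brho^{\pi'}-\brho^{\beta})^{\top}\Adv$, which takes one lemma to introduce $\brho^{\pi'}$ and another to eliminate it. The saving here is that the product of the last two factors is $\bu$, the very vector whose mean is to be bounded. One equation for $\bu$ therefore supplies both the remainder and its estimate.

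The individual devices are not new. The equation in Lemma~\ref{lm:difference} goes back to the analysis of policy iteration \citep{Howard1960}, and telescoping it along $\pi'$ would give the performance difference lemma. Telescoping an arbitrary function along a policy underlies reward shaping \citep{Ng1999} and is Lemma~1 of \citet{Achiam2016}. Comparing values under two nearby transition matrices is the idea of the simulation lemma \citep{Kearns2002}, whose tightness \citet{Lobel2024} study with a two-state example similar to ours.

Closest in spirit is Lemma~5 of \citet{Tomczak2019}, which expresses the error of the on-policy surrogate exactly through $\bq^{\pi'}-\bq^{\pi}$ and serves there to unify the on-policy bounds. In the on-policy case, the use of a value difference in place of a distribution shift is thus due to them. Their identity is the sum of \eqref{eq:one_step} for $\beta=\pi$, since $\gamma\bP\bu=\bq^{\pi'}-\bq^{\pi}$. It takes the advantage and the state distribution from the same policy, which is the case $\alpha=1$ of Theorem~\ref{tm:main}. Working with the unsummed equation \eqref{eq:one_step} lets a third policy enter at no extra cost.

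\section{Conclusion and Outlook}

The on- and off-policy improvement guarantee follows from a single Bellman equation for $\bv^{\pi'}-\bv^{\pi}$. Taking norms in it gives one factor $1/(1-\gamma)$, summing it along the behavior policy gives the other, and the resulting constant is optimal. The first inequality in \eqref{eq:single} accepts any upper bound on $\|\bv^{\pi'}-\bv^{\pi}\|_{\infty}$. It would be useful to know when such a bound can be certified from data more tightly than in Lemma~\ref{lm:difference}, since this would permit larger safe updates.

\begin{thebibliography}{15}

\bibitem[Achiam(2016)]{Achiam2016}
Joshua Achiam.
\newblock Easy monotonic policy iteration.
\newblock arXiv:1602.09118, 2016.

\bibitem[Achiam et~al.(2017)]{Achiam2017}
Joshua Achiam, David Held, Aviv Tamar, and Pieter Abbeel.
\newblock Constrained policy optimization.
\newblock In \emph{International Conference on Machine Learning}, 2017.

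\bibitem[Gan et~al.(2024)]{Gan2024}
Yaozhong Gan et~al.
\newblock Transductive off-policy proximal policy optimization.
\newblock arXiv:2406.03894, 2024.

\bibitem[Haviv and Van~der Heyden(1984)]{Haviv1984}
Moshe Haviv and Ludo Van~der Heyden.
\newblock Perturbation bounds for the stationary probabilities of a finite Markov chain.
\newblock \emph{Advances in Applied Probability}, 16(4), 1984.

\bibitem[Howard(1960)]{Howard1960}
Ronald~A. Howard.
\newblock \emph{Dynamic Programming and Markov Processes}.
\newblock MIT Press, 1960.

\bibitem[Iwaki and Asada(2017)]{Iwaki2017}
Ryo Iwaki and Minoru Asada.
\newblock On- and off-policy monotonic policy improvement.
\newblock arXiv:1710.03442, 2017.

\bibitem[Kakade and Langford(2002)]{Kakade2002}
Sham Kakade and John Langford.
\newblock Approximately optimal approximate reinforcement learning.
\newblock In \emph{International Conference on Machine Learning}, 2002.

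\bibitem[Kearns and Singh(2002)]{Kearns2002}
Michael Kearns and Satinder Singh.
\newblock Near-optimal reinforcement learning in polynomial time.
\newblock \emph{Machine Learning}, 49:209--232, 2002.

\bibitem[Lobel and Parr(2024)]{Lobel2024}
Sam Lobel and Ronald Parr.
\newblock An optimal tightness bound for the simulation lemma.
\newblock arXiv:2406.16249, 2024.

\bibitem[Meng et~al.(2022)]{Meng2022}
Wenjia Meng, Qian Zheng, Yue Shi, and Gang Pan.
\newblock An off-policy trust region policy optimization method with monotonic improvement guarantee for deep reinforcement learning.
\newblock \emph{IEEE Transactions on Neural Networks and Learning Systems}, 33(5), 2022.

\bibitem[Ng et~al.(1999)]{Ng1999}
Andrew~Y. Ng, Daishi Harada, and Stuart Russell.
\newblock Policy invariance under reward transformations: Theory and application to reward shaping.
\newblock In \emph{International Conference on Machine Learning}, 1999.

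\bibitem[Pirotta et~al.(2013)]{Pirotta2013}
Matteo Pirotta, Marcello Restelli, Alessio Pecorino, and Daniele Calandriello.
\newblock Safe policy iteration.
\newblock In \emph{International Conference on Machine Learning}, 2013.

\bibitem[Queeney et~al.(2021)]{Queeney2021}
James Queeney, Ioannis~Ch. Paschalidis, and Christos~G. Cassandras.
\newblock Generalized proximal policy optimization with sample reuse.
\newblock In \emph{Advances in Neural Information Processing Systems}, 2021. arXiv:2111.00072.

\bibitem[Schulman et~al.(2015)]{Schulman2015}
John Schulman, Sergey Levine, Philipp Moritz, Michael Jordan, and Pieter Abbeel.
\newblock Trust region policy optimization.
\newblock In \emph{International Conference on Machine Learning}, 2015.

\bibitem[Tomczak et~al.(2019)]{Tomczak2019}
Marcin~B. Tomczak, Dongho Kim, Peter Vrancx, and Kee-Eung Kim.
\newblock Policy optimization through approximate importance sampling.
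\newblock arXiv:1910.03857, 2019.

\end{thebibliography}

\end{document}
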